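# Asymptotically Optimal Specification-guided Partitions of Smooth Mixed Monotone Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying a stochastic system through an Interval-valued Markov Chain (IMC) leaves some initial states undecided. We ask how small their volume can be when the rectangular partition has $N$ cells and is tailored to the ω-regular specification. We consider mixed monotone systems in dimension $n$, stopped on leaving their domain, with a continuously differentiable decomposition function and noise density. We assume that the outcome of the specification is settled in bounded expected time, that the probability threshold is regular, and that every coordinate affects the outcome almost everywhere in the unsettled region. The least undecided volume is then $(K+o(1))N^{-1/n}$ for an explicit constant $K>0$. Thus guidance by the specification improves on a uniform grid by at most a problem-dependent constant factor. Replacing intervals by tighter sets of transition probabilities leaves the exponent unchanged. We give a refinement procedure that comes arbitrarily close to $K$, and show that a restriction to halving edges costs a factor of at most $9/8$. If the noise density is also positive everywhere, the path-based refinement of Dutreix and Coogan stalls at a positive undecided volume for every fixed path cutoff.

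## I. Introduction

A standard way to verify a continuous-state stochastic system is to partition its domain and bound the transition probabilities between cells [1], [2]. Dutreix and Coogan [1] construct such an IMC for mixed monotone dynamics and compute bounds on the probability of any ω-regular property. A cell is undecided when its bounds straddle the required probability. They measure progress by the total volume of undecided cells, and refine the cells that score highest along the paths issuing from them. Their partitions are very nonuniform, which leads them to expect specification-free grids to be conservative. This raises the question of how much any specification-guided partition can save, and what the best one looks like.

Other methods select cells through local Lipschitz bounds [3], the undecided set [4], suboptimality of a controller [5], or learned trajectories [6]. Gracia and Lahijanian [7] give a sufficient condition for refinement to converge on finite horizons, and tighter models than IMCs appear in [8], [9]. Lower bounds are known for the worst case of discounted dynamic programming [10] and for the trajectory distortion of finite abstractions [11]. To our knowledge, none of these works determines the best achievable accuracy for a given system and specification, or proves that a refinement rule attains it.

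We determine this accuracy to leading order. Our hypotheses are smooth data, settlement of the outcome in bounded expected time, a regular threshold, and relevance of every coordinate (Assumptions 1–4). Resolving the boundary between satisfying and violating states turns out to need only a vanishing fraction of the cells. The main cost lies in the full-dimensional region that trajectories visit after leaving that boundary.

Several ideas come from elsewhere. Weighting local errors by an adjoint solution is the dual weighted residual method [12], and appears in dynamic programming as the influence of Munos and Moore [13]. The allocation of cell volumes follows Zador's quantization law [14], and cell shapes are optimized in the same spirit in [15]. Three features are particular to IMCs. The local error is set by an adversary. It depends on the partition of the destination as well as that of the source, and splitting a destination can increase it. Finally, the objective is the volume of a thin set that itself depends on the partition.

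In summary, under these hypotheses, our first contribution is the exact asymptotics of the least undecided volume over all rectangular refinements of an initial partition. The second is the corresponding result for the tightest abstraction on rectangular cells. The third is a refinement procedure that approaches the optimum, together with a proof that the rules of [1] and [4] stall for positive noise densities. For densities with jumps, such as the truncated Gaussian used in the experiments of [1], we prove only a lower bound of order $N^{-1/n}$, under a local nondegeneracy condition.

Sections II and III give the preliminaries and the problem. Section IV expands the IMC bounds, Section V derives the optimal volume, and Section VI treats refinement. Section VII checks the assumptions for a bistable switch, and Section VIII concludes.

## II. Preliminaries

A *Deterministic Rabin Automaton* has a finite state set $S$, an initial state $s_0$, a transition function $\delta$, and an acceptance condition on the states visited infinitely often. Every ω-regular property is recognized by such an automaton.

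Vector inequalities are componentwise. A *rectangular partition* of a compact rectangle $D\subset\mathbb R^n$ is a finite cover of $D$ by rectangles in $D$, called *cells*, with disjoint nonempty interiors. We disregard shared faces. We write $Q(x)$ for the cell containing $x$, $h(x)$ for its vector of edge lengths, and $|h|=\max_jh_j$.

A map $F$ is *mixed monotone* on $D$ with *decomposition function* $g$ if $F(x)=g(x,x)$, where $g$ is nondecreasing in its first argument and nonincreasing in its second. The image of a cell $Q=[a,b]$ then lies in the rectangle $Z(Q)=[g(a,b),g(b,a)]$.

Constants $c,C>0$ may depend on the system, the specification and the initial partition, but not on its refinements.

## III. Problem Formulation

We study the system
$$x[k+1]=F(x[k])+w[k]\tag{1}$$
on $D$, where the disturbances are independent with density $f$. A trajectory that leaves $D$ is stopped in the absorbing state $O=\mathbb R^n\setminus D$.

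**Assumption 1.** $F$ is mixed monotone, with $g$ of class $C^1$ near $D\times D$. The density $f$ is a product of symmetric unimodal densities of class $C^1$ on $\mathbb R$.

Let $M(x)=\partial_1g(x,x)-\partial_2g(x,x)$ be the difference of the Jacobians of $g$ in its two arguments. Then $M_{ij}\ge|\partial_jF_i|$.

Fix an initial partition $P_0$ and a labeling $L$ that is constant on each of its cells and on $O$. From now on, a *partition* is any rectangular refinement of $P_0$. Put $T_z(B)=\int_Bf(y-z)\,dy$.

**Definition 1 (IMC abstraction [1]).** For a partition $P$, the *rows* of a cell $Q$ are the probability vectors $T$ on $P\cup\{O\}$ satisfying, for every $Q'$,
$$\min_{z\in Z(Q)}T_z(Q')=:\check T(Q')\ \le\ T(Q')\ \le\ \hat T(Q'):=\max_{z\in Z(Q)}T_z(Q').$$
At each step, an adversary who knows the past picks a row of the current cell.

The automaton reads $L(x[0])L(x[1])\cdots$. Let $v(x,s)$ be the probability of acceptance when the system is at $x$ and the automaton, having read $L(x)$, is in state $s$. Put $u_s(y)=v(y,\delta(s,L(y)))$. The satisfaction probability is $p=u_{s_0}$, and
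$$v(x,s)=\int f(y-F(x))\,u_s(y)\,dy.\tag{2}$$
This formula defines a $C^1$ function of $x$ near $D$.

Let $v^-(Q,s)$ and $v^+(Q,s)$ be the infimum and supremum of the acceptance probability over adversaries. These are the bounds computed in [1]. We regard them as step functions and define $u_s^\pm$ and $p^\pm$ accordingly. We use two standard facts:
$$v^-\le v\le v^+,\tag{3}$$
$$v^+(Q,s)=\max_TT\cdot u_s^+,\qquad v^-(Q,s)=\min_TT\cdot u_s^-.\tag{4}$$
The first holds because the conditional law of the next cell under (1) is always a row. The second holds because acceptance depends only on the tail of a run.

Given a threshold $p_{sat}\in(0,1)$, the *undecided volume* is
$$V_?(P)=\operatorname{vol}\{x\in D:\ p^-(x)<p_{sat}<p^+(x)\}.$$
All results also hold with weak inequalities here.

**Problem:** *Determine the asymptotics of $V^*(N)=\inf\{V_?(P):|P|\le N\}$, and construct partitions that attain it.*

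We divide this into three parts.

**Subproblem 1:** *Find the leading contribution of each cell to $V_?$.*

**Subproblem 2:** *Minimize the total over all partitions, without restricting the sizes or shapes of cells.*

**Subproblem 3:** *Approach the minimum using only quantities computed from IMCs and the system data.*

## IV. Expansion of the Satisfiability Bounds

This section addresses Subproblem 1. Proofs that are not given in the text appear in the appendices.

### A. Propagation of Errors

**Definition 2 (Settled and live pairs).** A pair $(R,s)$ with $R\in P_0\cup\{O\}$ is *settled* if there is $\beta\in\{0,1\}$ such that $v^-(\cdot,s)=v^+(\cdot,s)=\beta$ on $R$ for every partition. An unsettled pair of the form $(R,\delta(s,L(R)))$ is *live*. A cell of $P_0$ is *active* if it occurs in a live pair, and *inert* otherwise. The union of the active cells is $D_a$.

In the language of [1], a settled pair stays in a permanent component under every refinement. Every pair $(O,s)$ is settled. So is every pair whose automaton state accepts all words or none. For example, the targets and obstacles of a reach-avoid property are inert. We assume $D_a\neq\emptyset$.

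Let $X$ be the disjoint union of the sets $R\times\{s\}$ over live pairs. Functions on $X$ are extended by zero to settled pairs. Integrals over $X$ include the sum over $s$. Define
$$(H\varphi)(x,s)=\int_Df(y-F(x))\,\varphi\big(y,\delta(s,L(y))\big)\,dy.$$

**Assumption 2.** For some $k$, $\sup_XH^k1<1$. Equivalently, a settled pair is reached in bounded expected time.

This holds for every specification when $f>0$, since the system can then leave $D$ in one step. The operator $G=\sum_{k\ge1}H^k$ is bounded. Since $G=H+H(I+G)H$, it has a Lipschitz kernel on $X\times X$, as does $H$. Hence
$$\|H\varphi\|_{\rm Lip}+\|G\varphi\|_{\rm Lip}\le C\|\varphi\|_1,\tag{5}$$
where $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the largest Lipschitz constant on a component of $X$.

The *errors* and the *one-step slacks* of a partition are
$$e^\pm=\pm(v^\pm-v),\qquad r^\pm(x,s)=\pm\big(v^\pm(x,s)-T_{F(x)}\cdot u_s^\pm\big).$$
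We measure its coarseness by $d(P)=\int_{D_a}|h(x)|\,dx$.

**Lemma 1.** *Under Assumptions 1 and 2, every partition satisfies, on $X$,*
$$e^\pm=r^\pm+He^\pm=r^\pm+Gr^\pm,$$
$$0\le r^\pm\le C|h(x)|,\qquad e^\pm\le C\big(|h(x)|+d(P)\big).$$

### B. The Slack of a Cell

Write $\partial_iT_z$ for the derivative in $z_i$. For $m\in[0,1]$, define
$$b_i(x,s,m)=\int_{D_a}\big|\partial_if(y-F(x))\big|\,|u_s(y)-m|\,dy+\sum_R\big|\partial_iT_{F(x)}(R)\big|\,|u_s(R)-m|.\tag{6}$$
The sum runs over the inert cells and $O$, on each of which $u_s$ is constant.

**Lemma 2.** *Under Assumptions 1 and 2, with $h=h(x)$,*
$$r^+(x,s)+r^-(x,s)\ \ge\ \min_{m\in[0,1]}\sum_i\big(M(x)h\big)_i\,b_i(x,s,m)-o(|h|),\tag{7}$$
*uniformly on $X$ as $|h|+d(P)\to0$. If $P$ leaves every inert cell whole, the two sides differ by $o(|h|)$.*

The minimizing $m$ is a weighted median. The best-case adversary moves mass from successors below this level to successors above it, as in the ordering algorithm of [16].

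### C. From Errors to Volume

**Assumption 3.** In each closed active cell, $\nabla p\ne0$ on $\Gamma=\{p=p_{sat}\}$, and $\Gamma$ meets the boundary of the cell in a set of zero $(n-1)$-dimensional measure.

Let $\lambda$ be surface measure on $\Gamma$ divided by $\|\nabla p\|_2$. We place it on $X$ by giving each point $x$ its initial automaton state $\delta(s_0,L(x))$. Functions on $X$ are evaluated at initial points in the same way.

**Lemma 3.** *Under Assumptions 1 and 3, as $t\downarrow0$,*
$$\operatorname{vol}\{x\in D:-t\varphi^-<p_{sat}-p<t\varphi^+\}=t\int(\varphi^++\varphi^-)\,d\lambda+o(t),$$
*uniformly over $\varphi^\pm\ge0$ with bounded Lipschitz norm. The same holds with weak inequalities. Moreover, the measures $(2t)^{-1}\mathbf 1_{\{|p-p_{sat}|\le t\}}dx$ converge weakly to $\lambda$.*

**Definition 3 (Influence).** The *influence* is the continuous function $\gamma\ge0$ on $X$ defined by
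$$\int_X\gamma\,\varphi=\int G\varphi\,d\lambda\quad\text{for all bounded }\varphi.\tag{8}$$

It is the density of visits, at times $k\ge1$ and before settlement, of trajectories started from $\lambda$. By Lemmas 1 and 3, it is the rate at which slack turns into undecided volume.

## V. Least Volume of Undecided States

### A. The Optimal Constant

We now solve Subproblem 2. For $x\in D_a$ and $\mathbf m=(m_s)\in[0,1]^S$, put
$$a_j(x,\mathbf m)=\sum_s\gamma(x,s)\sum_iM_{ij}(x)\,b_i(x,s,m_s).\tag{9}$$
This is the price of edge length in direction $j$. With $\alpha=n/(n+1)$, define
$$\kappa(x)=n\min_{\mathbf m}\Big(\prod_{j=1}^na_j(x,\mathbf m)\Big)^{1/n},\qquad K=\Big(\int_{D_a}\kappa(x)^\alpha dx\Big)^{1/\alpha}.\tag{10}$$

A coordinate with no bearing on the outcome might never need to be cut. The last assumption excludes this.

**Assumption 4.** For almost every $x\in D_a$ and every $j$,
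$$a_j^0(x):=\sum_s\gamma(x,s)\,|\partial_jv(x,s)|>0.$$

**Lemma 4.** *Under Assumptions 1–4, $V_?(P_k)\to0$ implies $d(P_k)\to0$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. *If $|P_N|\le N$ and $d(P_N)\to0$, then $\liminf N^{1/n}V_?(P_N)\ge K$.*
2. *Some such sequence satisfies $N^{1/n}V_?(P_N)\to K$.*
3. *If Assumption 4 also holds, then $K>0$ and*
$$\lim_{N\to\infty}N^{1/n}\,V^*(N)=K.$$

*Proof.* For part 1 we may suppose $K>0$. Take $\eta>0$ small and let
$$B_N=\{x\in D_a:\ \kappa(x)\ge\eta,\ |h(x)|\le d(P_N)^{1/2}\}.$$
By Markov's inequality, the second condition removes a volume of at most $d(P_N)^{1/2}$.

The $a_j$ are bounded, and on $B_N$ their product is at least $(\eta/n)^n$ for every $\mathbf m$. Hence each is at least some $c_\eta>0$ there. The error in (7) is therefore a relative error, and uniformly on $B_N$,
$$\sum_s\gamma\,(r^++r^-)\ \ge\ (1-o(1))\min_{\mathbf m}\sum_ja_jh_j.$$
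The minimum is at least $c_\eta|h|$. By the arithmetic-geometric mean inequality, it is also at least $\kappa(x)\operatorname{vol}(Q(x))^{1/n}$.

Let $I_N$ be the integral of the left side over $B_N$. Since $\int_Ddx/\operatorname{vol}Q(x)\le N$, Hölder's inequality gives
$$\int_{B_N}\kappa^\alpha\le\Big(\int_{B_N}\kappa\,\operatorname{vol}(Q(x))^{1/n}dx\Big)^\alpha N^{1-\alpha}.\tag{11}$$
Fix $K'$ with $0<K'<(\int_{\kappa\ge\eta}\kappa^\alpha)^{1/\alpha}$. Then $I_N\ge K'N^{-1/n}$ for large $N$.

Set $\varphi^\pm=(K'/I_N)\,G(r^\pm\mathbf 1_{B_N})$. We have
$$\|r^\pm\mathbf 1_{B_N}\|_1\le C\int_{B_N}|h|\le CI_N/c_\eta,$$
so these functions have bounded Lipschitz norm by (5). By (8), $\int(\varphi^++\varphi^-)\,d\lambda=K'$. By Lemma 1, $e^\pm\ge N^{-1/n}\varphi^\pm$. Lemma 3 now gives $V_?(P_N)\ge(K'-o(1))N^{-1/n}$. Letting $\eta\downarrow0$ and $K'\uparrow K$ proves part 1.

Part 2 follows from part 1 and Theorem 3 below, whose proof uses only Lemmas 1–3. Apply that theorem with budget $(1-\varepsilon)N$, and let $\varepsilon$ tend to zero slowly enough.

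For part 3, choose $P_N$ with at most $N$ cells and $V_?(P_N)\le V^*(N)+N^{-2}$. Part 2 gives $V_?(P_N)\to0$, so $d(P_N)\to0$ by Lemma 4. Parts 1 and 2 then give the limit. Finally, subtracting $m$ from both sides of (2) and differentiating gives
$$|\partial_jv(x,s)|\le\sum_iM_{ij}(x)\,b_i(x,s,m).$$
Thus $a_j\ge a_j^0$, and $K>0$. ∎

**Corollary 1.** *Under Assumptions 1–4, the grid that cuts each cell of $P_0$ into $q^n$ congruent pieces satisfies $V_?\le C\,V^*(|P_0|q^n)$ for all large $q$.*

Indeed, Lemmas 1 and 3 give $V_?=O(1/q)$ for this grid. So the specification can improve only the constant.

The improvement can be quantified. If all cells in $D_a$ have equal volume, then $\operatorname{vol}Q\ge\operatorname{vol}(D_a)/N$ can be used in place of (11). The lower bound in part 1 becomes $\operatorname{vol}(D_a)^{1/n}\int\kappa$. To reach the same small undecided volume as an optimal partition, such partitions asymptotically need at least
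$$\operatorname{vol}(D_a)\Big(\int\kappa\Big)^n\Big/\Big(\int\kappa^\alpha\Big)^{n+1}$$
times as many cells. This is the exponential of the Rényi divergence of order $\alpha$ of the density $\kappa/\int\kappa$ from the uniform density on $D_a$.

### B. Tighter Abstractions and Truncated Noise

**Definition 4 (Cell abstraction).** A *cell abstraction* on a partition gives each cell $Q$ a compact convex set of rows that contains $T_{F(x)}$ for every $x\in Q$. An adversary picks a row at each step.

This is the usual soundness requirement [7]. It allows the tightest possible IMC, as well as constraints that couple several transitions.

**Theorem 2.** *Under Assumptions 1–4, let $V_0^*(N)$ be the infimum of the undecided volume over all cell abstractions on partitions with at most $N$ cells. Then*
$$\lim_{N\to\infty}N^{1/n}V_0^*(N)=K_0:=n\Big(\int_{D_a}\prod_ja_j^0(x)^{1/(n+1)}dx\Big)^{1/\alpha},$$
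*and $0<K_0\le K$.*

Thus $(K/K_0)^n$ is the asymptotic factor in the number of cells that one pays for the convenience of Definition 1.

The lower bound on the order of decay needs much less regularity. The next statement allows truncated Gaussians and uses none of Assumptions 1–4.

**Proposition 1.** *Let $B,B'$ be closed cubes, each in the interior of a cell of $P_0$, and let $s=\delta(s_0,L(B))$. Suppose that*

- *$p$ is Lipschitz on $B$ and takes values on both sides of $p_{sat}$ there;*
- *$f(y-F(x))$ is bounded away from zero for $x\in B$ and $y\in B'$;*
- *$u_s$ is $C^1$ on $B'$, and none of its partial derivatives vanishes there.*

*Then every cell abstraction with $N$ cells has $V_?\ge cN^{-1/n}$.*

## VI. State-Space Refinement

We turn to Subproblem 3. The following procedure estimates the prices (9) on a small IMC and then spends the budget according to them.

**Algorithm 1: Influence-Weighted Refinement**

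**Input:** a budget $N$, an integer $q$, and a regularization $\varepsilon>0$.

1. Cut every active cell into $q^n$ congruent *pilot cells* and verify the resulting IMC. Keep $v^+$ and one induced product Markov chain, for instance the best-case chain of [1].
2. Start this chain with weight $\frac12\sqrt q\operatorname{vol}Q$ at each pilot cell with $|p^+(Q)-p_{sat}|\le1/\sqrt q$. Let $\tilde\gamma(Q,s)\operatorname{vol}Q$ be the weighted expected number of visits to $(Q,s)$ at times $k\ge1$, before the first settled pair.
3. For each pilot cell $Q$ with center $x_Q$, compute
$$\tilde b_i(Q,s,m)=\sum_{Q'}|\partial_iT_{F(x_Q)}(Q')|\,|u_s^+(Q')-m|,$$
summing over all states of the pilot IMC. Form $\tilde a_j$ from $\tilde\gamma$, $M(x_Q)$ and $\tilde b$ as in (9).
4. For each pilot cell, choose $\mathbf m$ minimizing $\prod_j(\tilde a_j+\varepsilon)$. Put $A_j=\tilde a_j(Q,\mathbf m)+\varepsilon$ and $\tilde\kappa=n(\prod_jA_j)^{1/n}$.
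5. Put $\tau=\frac1n\big(N^{-1}\int_{D_a}\tilde\kappa^\alpha\big)^{1/n}$. Cut the $j$-th edge of each pilot cell into the fewest equal pieces of length at most $\ell_j=\tau\tilde\kappa^\alpha/A_j$.
6. Verify again. Cut each cell with $|p^+-p_{sat}|\le qN^{-1/n}$ into $q^n$ congruent pieces, and return the partition.

**Line 2** requires one linear system. It accounts for all paths, however small their individual probabilities.

**Line 4** is a finite search. Between consecutive values of the $u_s^+$, the product is log-concave in $\mathbf m$. Each $m_s$ can therefore be taken among these values, $0$ and $1$.

**Line 5** equalizes the costs $A_j\ell_j$ of the $n$ directions.

**Line 6** removes the slack of the first transition, using $o(N)$ cells.

Let $\kappa_\varepsilon$ and $K_\varepsilon$ be given by (10) with $a_j+\varepsilon$ in place of $a_j$. Then $K_\varepsilon\downarrow K$ as $\varepsilon\downarrow0$.

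**Theorem 3.** *Suppose Assumptions 1–3 hold. Fix $\varepsilon>0$, and let $q\to\infty$ with $q^{n+1}=o(N^{1/n})$. Algorithm 1 returns partitions with $(1+o(1))N$ cells, $d(P)\to0$, and*
$$V_?\le(K_\varepsilon+o(1))\,N^{-1/n}.$$
*If $q$ is a power of two, and Line 5 obtains the same number of pieces on each edge by repeatedly halving a longest piece, then the bound holds with $\frac98K_\varepsilon$.*

The second version needs only halvings of cells, although it chooses their directions.

We compare this with the scoring procedure in [1, Algorithm 3]. That procedure follows paths from undecided cells and abandons a path once its probability falls below a cutoff $p_{stop}$. Suppose $f>0$. Then no transition can be switched off, so there are no potential components. A cell $Q$ receives a positive score only if it is undecided or ends a path of probability at least $p_{stop}$. The second case requires $\operatorname{vol}Q\ge p_{stop}/\sup f$. The next theorem therefore applies to this procedure. It also applies to the rule of [4], which splits only undecided cells.

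**Theorem 4.** *Suppose Assumptions 1–4 hold, and fix $\nu>0$. Let $P_{k+1}$ be obtained from $P_k$ by splitting only cells that are undecided or have volume at least $\nu$. Then $\inf_kV_?(P_k)>0$.*

*Proof.* Suppose the infimum is zero. Lemma 4 gives $\inf_kd(P_k)=0$. Since the partitions are nested, $d(P_k)\to0$ and $|h_k(x)|\to0$ for almost every $x\in D_a$.

By Assumption 3, we can choose such an $x$ with $p(x)\ne p_{sat}$. Lemma 1 shows that $p_k^\pm(x)\to p(x)$. For all large $k$, the cell of $x$ is therefore decided and has volume below $\nu$. It is never split again, which contradicts $|h_k(x)|\to0$. ∎

It is observed in [1] that the undecided volume should vanish with the grid size, and Lemmas 1 and 3 confirm this under Assumptions 1–3. In the setting of Theorem 4, however, a fixed cutoff prevents the grid size from vanishing. The procedure then fails to terminate if the requested undecided volume is small enough.

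## VII. Case Study

The assumptions can be checked without computing $v$.

**Proposition 2.** *Suppose Assumption 1 holds, the noise is Gaussian, and $F$ is real analytic on $\mathbb R^n$ and unbounded on every line parallel to a coordinate axis. Consider the property of reaching a nonempty target before an obstacle or $O$, where the target and the obstacle are unions of initial cells. Then Assumptions 2–4 hold for almost every threshold in the range of $p$ on the interiors of the active cells.*

Consider the bistable switch of [1], with its parameter values:
$$F(x)=\Big(0.935\,x_1+0.05\,x_2,\quad 0.05\,\frac{x_1^2}{1+x_1^2}+0.9875\,x_2\Big).$$
We take $D$ in the nonnegative quadrant. Unlike [1], we leave the Gaussian noise untruncated and stop trajectories that exit $D$.

The map is monotone on $D$, so $g(x,y)=F(x)$ and $M$ is its Jacobian. Its first component is unbounded along both axis directions, so Proposition 2 applies to every such reach-avoid property. Only one automaton state is live, and
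$$a_1=\gamma\Big(0.935\,b_1+\frac{0.1\,x_1}{(1+x_1^2)^2}\,b_2\Big),\qquad a_2=\gamma\,(0.05\,b_1+0.9875\,b_2).$$

For almost every threshold in the stated range, an undecided volume $V$ requires $(K^2+o(1))V^{-2}$ cells as $V\to0$, and this many suffice. Here
$$K=2\Big(\int_{D_a}\min_m\,(a_1a_2)^{1/3}dx\Big)^{3/2}.$$
Covering the curve $\Gamma$ by cells of diameter $V$ takes only $O(V^{-1})$ cells, a vanishing fraction of this number. By Theorem 4, the path-based rule with any fixed cutoff stalls on this example.

## VIII. Conclusion

For smooth mixed monotone systems satisfying Assumptions 2–4, the best rectangular partition with $N$ cells leaves an undecided volume asymptotic to $KN^{-1/n}$. The specification enters the constant through the influence of trajectories started on the threshold surface and through the local slack of the intervals. Both can be estimated from a small IMC.

The results are asymptotic, and we have not tested Algorithm 1 numerically. The exact constant remains open for densities with jumps. Assumption 4 can also fail for bounded noise, when the outcome is certain on an open part of an active cell. In that case Theorem 1 identifies the optimum only among sequences with $d(P_N)\to0$.

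## Appendix A. Proofs of Section IV

### Proof of Lemma 1

The vector $T_{F(x)}$ is a row of $Q(x)$, so (4) gives $r^\pm\ge0$. Subtract (2) from the definition of $r^\pm$. Since the errors vanish on settled pairs, this gives $e^\pm=r^\pm+He^\pm$. Iterating and using Assumption 2 gives $e^\pm=r^\pm+Gr^\pm$.

The rectangle $Z(Q)$ has diameter at most $C|h|$, and $f$ is Lipschitz on compact sets. Thus $\hat T(Q')-\check T(Q')\le C|h|\operatorname{vol}Q'$ for each cell $Q'$. Since $T_z(O)=1-T_z(D)$, the same bound holds for $O$ with $\operatorname{vol}D$ on the right. Summing gives $r^\pm\le C|h|$. The last claim follows from (5). ∎

### Proof of Lemma 2

Let $z$ be the center of $Z(Q(x))$, and let $\rho=M(x)h+o(|h|)$ be its vector of edge lengths. By (4),
$$r^++r^-=\max_T(T-T_z)\cdot u_s^++\max_T(T_z-T)\cdot u_s^-+(T_z-T_{F(x)})\cdot(u_s^+-u_s^-).\tag{12}$$
Lemma 1 gives $\|u_s^\pm-u_s\|_1\le Cd(P)$, so the last term is $O(|h|\,d(P))$.

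For $z'\in Z(Q(x))$ and any cell $Q'$, uniform continuity of $\nabla f$ on compact sets gives
$$T_{z'}(Q')-T_z(Q')=\sum_i(z_i'-z_i)\,\partial_iT_{F(x)}(Q')+o(|h|)\operatorname{vol}Q'.$$
Hence both $\Delta^+=\hat T-T_z$ and $\Delta^-=T_z-\check T$ satisfy
$$\Delta^\pm(Q')=\tfrac12\sum_i\rho_i\,|\partial_iT_{F(x)}(Q')|+o(|h|)\operatorname{vol}Q'.$$
Again this holds for $O$ with $\operatorname{vol}D$ in the remainder. The remainders sum to $o(|h|)$, whatever the number of cells.

For a vector $U$ with entries in $[0,1]$, linear programming duality gives
$$\max\Big\{t\cdot U:\ -\Delta^-\le t\le\Delta^+,\ \sum_{Q'}t(Q')=0\Big\}=\min_{m\in[0,1]}\big[\Delta^+\cdot(U-m)_++\Delta^-\cdot(m-U)_+\big].$$
The second maximum in (12) has the same form, with $\Delta^+$ and $\Delta^-$ exchanged. The two maxima therefore equal
$$\tfrac12\min_m\sum_i\rho_i\sum_{Q'}|\partial_iT_{F(x)}(Q')|\,|u_s^\pm(Q')-m|+o(|h|).\tag{13}$$

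It remains to compare the inner sum with (6). For $Q'\subset D_a$, the quotient $-\partial_iT_{F(x)}(Q')/\operatorname{vol}Q'$ is the average of $\partial_if(\cdot-F(x))$ over $Q'$. These functions are bounded and equicontinuous. Cells with $|h|>d(P)^{1/2}$ occupy volume at most $d(P)^{1/2}$ in $D_a$. So the cell averages converge in $L^1(D_a)$, uniformly in $x$. Also $u_s^\pm\to u_s$ in $L^1$. The part of the sum over $D_a$ thus converges to the integral in (6), uniformly in $x,s,m$.

On an inert cell $R$ we have $u_s^\pm=u_s(R)$, and
$$\sum_{Q'\subset R}|\partial_iT_{F(x)}(Q')|\ge|\partial_iT_{F(x)}(R)|,$$
with equality if $R$ is left whole. The term for $O$ agrees with (6). Adding the two expressions (13) proves both claims. ∎

### Proof of Lemma 3

For small $t$, only active cells that meet $\Gamma$ contribute. On each of them, extend $p$ to a neighborhood by (2). Cover $\Gamma$ by finitely many charts in which $p$ is a coordinate, and use a partition of unity. In these charts, Lebesgue measure is $dp$ times surface measure divided by $\|\nabla p\|_2$.

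Fix $\varphi^\pm$. The fiber through a point of $\Gamma$ in the interior of the cell meets the set in a $p$-length of $t(\varphi^++\varphi^-)+o(t)$. Fibers through points outside the closed cell eventually contribute nothing. Fibers through its boundary form a null set by Assumption 3. All lengths are $O(t)$, so dominated convergence gives the formula, with strict or weak inequalities. Inserting a continuous test function gives the weak convergence.

For uniformity, the Arzelà–Ascoli theorem gives a finite $\eta$-net of the family in the supremum norm. The volume is monotone in $\varphi^\pm$. Comparing with the net functions increased by $\eta$, and decreased by $\eta$ and truncated at zero, gives a uniform error of $O(\eta t)+o(t)$. Let $\eta\downarrow0$. ∎

## Appendix B. Proofs of Section V

### Proof of Lemma 4

By (5), the functions $He_k^\pm$ have bounded Lipschitz norm. We first show that $\int He_k^+\,d\lambda\to0$.

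Otherwise a subsequence converges uniformly to some $\Phi$ with $\int\Phi\,d\lambda>0$. For small $\eta>0$, the function $\varphi=(\Phi-\eta)_+$ still has positive integral, and $e_k^+\ge He_k^+\ge\varphi$ far along the subsequence. By Lemma 3, the set $\{0<p_{sat}-p<t\varphi\}$ has positive volume for some $t\le1$. This fixed set is undecided for all those $k$, a contradiction. The same argument applies to $e_k^-$.

Since $He_k^\pm\le e_k^\pm$, it follows that $\int H^le_k^\pm\,d\lambda\to0$ for every $l\ge1$. The norms of the $H^l$ are summable, so (8) gives
$$\int_X\gamma\,(v_k^+-v_k^-)\to0.\tag{14}$$

Fix $j$ and $t>0$. Let $\theta(x,s)$ be the smaller of the oscillations of $v(\cdot,s)$ on the two segments of length $t/2$ that leave $x$ parallel to the $j$-th axis. A segment that exits $D$ is assigned oscillation $1$. Then $\theta(x,s)>0$ whenever $\partial_jv(x,s)\ne0$. By Assumption 4, $\sum_s\gamma\theta>0$ almost everywhere on $D_a$.

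If the $j$-th edge of the cell of $x$ has length at least $t$, that cell contains one of the two segments. Then (3) gives $v_k^+-v_k^-\ge\theta$ at $x$. By (14), the volume of such points tends to zero. Thus $|h_k|\to0$ in measure on $D_a$, and boundedness gives $d(P_k)\to0$. ∎

### Proof of Theorem 2

On a given partition, the tightest cell abstraction takes as rows the convex hull of $\{T_{F(x)}:x\in Q\}$. It suffices to treat this one. It satisfies (3) and (4). Its rows are among those of Definition 1, so settled pairs keep their values, and the proofs of Lemmas 1 and 4 apply unchanged.

For this abstraction, (4) reads
$$v^+(Q,s)=\max_Q\,(v+He^+)(\cdot,s),\qquad v^-(Q,s)=\min_Q\,(v-He^-)(\cdot,s).$$
By (5) and Lemma 1, $He^\pm$ has Lipschitz constant $O(d(P))$. Therefore
$$r^++r^-=\operatorname{osc}_Qv(\cdot,s)+O(|h|\,d(P))=\sum_jh_j\,|\partial_jv(x,s)|+o(|h|).$$

This replaces Lemma 2 and turns the prices $a_j$ into $a_j^0$. The proofs of Theorems 1 and 3 now apply, with $a_j^0(x_Q)$ used in place of the estimates $\tilde a_j$. Formula (10) becomes $K_0$. The inequalities $0<K_0\le K$ follow from Assumption 4 and $a_j^0\le a_j$. ∎

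### Proof of Proposition 1

Each partial derivative of $u_s$ has constant sign on $B'$ and is bounded away from zero. For a cell $Q$, let $J=Q\cap B'$ have positive volume and edge lengths $l_j$. By (3),
$$\int_J(u_s^+-u_s)\ge\int_J\big(\max_Ju_s-u_s\big)\ge c\operatorname{vol}(J)\sum_jl_j\ge c\operatorname{vol}(J)^{1+1/n}.$$
By convexity, the sum over at most $N$ cells is at least $cN^{-1/n}$.

Using the row $T_{F(x)}$ in (4) now gives $p^+(x)-p(x)\ge cN^{-1/n}$ for all $x\in B$. The same holds for $p-p^-$. Hence $\{x\in B:|p(x)-p_{sat}|<cN^{-1/n}\}$ is undecided.

Choose two congruent closed balls in $B$, with $p<p_{sat}$ on one and $p>p_{sat}$ on the other. Since $p$ is Lipschitz, each segment joining corresponding points has length at least $c'N^{-1/n}$ inside the undecided set. These segments are parallel, so Fubini's theorem completes the proof. ∎

## Appendix C. Proofs of Sections VI and VII

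### Proof of Theorem 3

Constants in this proof may depend on $\varepsilon$.

*Convergence of the estimates.* On the pilot partition, Lemma 1 gives $|p^+-p|\le C/q$. The band in Line 2 therefore lies between the sets $\{|p-p_{sat}|\le q^{-1/2}\pm C/q\}$. By Lemma 3, the initial weights converge weakly to $\lambda$.

Divide each transition probability of the chosen chain between live pairs by the volume of its destination. The resulting kernel on $X\times X$ is uniformly within $C/q$ of the kernel of $H$, because the transition bounds are. Call its operator $\tilde H$. By Assumption 2, $\|\tilde H^k\|$ stays bounded away from $1$ for some fixed $k$ and all large $q$. Thus $\tilde G=\sum_{l\ge1}\tilde H^l$ converges to $G$ in norm. The identity $\tilde G=\tilde H+\tilde H(I+\tilde G)\tilde H$ shows that the kernels converge uniformly.

Since the kernel of $G$ is Lipschitz, $\tilde\gamma\to\gamma$ uniformly. The last part of the proof of Lemma 2 gives $\tilde b_i\to b_i$ uniformly. Hence $\tilde a_j\to a_j$ and $\tilde\kappa\to\kappa_\varepsilon$ uniformly.

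*Number of cells.* The $A_j$ lie between $\varepsilon$ and a constant, so every $\ell_j$ is of exact order $N^{-1/n}$. Moreover,
$$\prod_j\ell_j=(n\tau)^n\tilde\kappa^{-\alpha},\qquad\text{so}\qquad\int_{D_a}\frac{dx}{\prod_j\ell_j}=N.$$
Rounding in Line 5 multiplies this count by $1+O(qN^{-1/n})$.

By Lemma 1, $e^\pm=O(N^{-1/n})$ both before and after Line 6. By Lemma 3, the cells selected in that line have total volume $O(qN^{-1/n})$. Each has volume of order $1/N$, so the line adds $O(q^{n+1}N^{1-1/n})=o(N)$ cells. For large $N$ it selects no inert cell. Also $d(P)=O(N^{-1/n})$.

*Undecided volume.* An undecided point of the final partition satisfies $|p-p_{sat}|=O(N^{-1/n})$. For large $q$, its cell was therefore split in Line 6, and its slack is $O(N^{-1/n}/q)$.

Apply Lemma 3 with $t=N^{-1/n}$ and $\varphi^\pm=N^{1/n}Gr^\pm+\eta$, and then let $\eta\downarrow0$. With Lemma 1 and (8), this gives
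$$V_?\le\int_X\gamma\,(r^++r^-)+o(N^{-1/n}).$$
Now use the equality case of Lemma 2, bounding each minimum by its value at the $\mathbf m$ chosen in Line 4. We obtain
$$V_?\le\int_{D_a}\sum_jA_j\,h_j(x)\,dx+o(N^{-1/n}).\tag{15}$$
Since $h_j\le\ell_j$, the integral is at most
$$n\tau\int\tilde\kappa^\alpha=N^{-1/n}\Big(\int\tilde\kappa^\alpha\Big)^{1/\alpha}=(K_\varepsilon+o(1))N^{-1/n}.$$

*Halving.* Repeatedly halving a longest piece cuts an edge of length $E$ into $k$ pieces whose lengths $t_i$ lie in $\{t,2t\}$ for some $t$. Then
$$\sum_it_i^2=3tE-2kt^2\le\frac{9E^2}{8k}.$$
The average of $h_j$ over a pilot cell is thus at most $\frac98E/k\le\frac98\ell_j$. The $A_j$ are constant on pilot cells, so the bound on the integral in (15) grows by a factor of at most $9/8$. The edges remain of order $N^{-1/n}$, and the rest of the argument is unchanged. ∎

### Proof of Proposition 2

Assumption 2 holds because $f>0$. Use the automaton with a waiting, an accepting and a rejecting state. The live pairs consist of the waiting state $s$ and the cells outside the target and the obstacle.

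The function $u_s$ vanishes outside $D$ and equals $1$ on the target. Hence (2) extends $v(\cdot,s)$ to a positive real analytic function on $\mathbb R^n$ that tends to zero as $|F(x)|\to\infty$.

If $\partial_jv$ vanished on a set of positive measure, it would vanish identically. Then $v$ would be constant along lines parallel to the $j$-th axis. Since $F$ is unbounded on each such line, this constant would be zero, a contradiction.

By Sard's theorem, almost every threshold is a regular value. Only countably many level sets can meet the faces of $P_0$ in positive $(n-1)$-dimensional measure. This gives Assumption 3.

A regular value attained in the interior of an active cell has $\lambda\ne0$. Since $f>0$, the first term of $G$ already makes $\gamma$ positive throughout $D_a$. This gives Assumption 4. ∎
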